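\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\nxt}{next}

\title{No-Regret Learning Is an Optimal Way\\ to Compute $\Phi$-Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
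\maketitle

\begin{abstract}
Players who minimize $\Phi$-regret converge to the set of $\Phi$-equilibria. We prove a converse: in games with many players, no algorithm that queries expected utilities does better. The algorithm may be centralized, randomized and computationally unbounded, and it may output any distribution. We obtain two main results.
\begin{itemize}
\item For \emph{every} finite strategy set and \emph{every} set of deviations $\Phi$, the best accuracy attainable with $T$ queries converges, as the number of players grows, to the minimax weighted $\Phi$-regret of $T+1$ rounds. This limit is within a factor of two of the usual minimax average regret. If the answers carry a small error, polylogarithmically many players suffice.
\item Zhang, Anagnostides, Tewolde, Berker, Farina, Conitzer and Sandholm computed $\Phi$-equilibria of multilinear games in time polynomial in the dimension $k$ of $\Phi$, and left the lower bound open. We show that $k^{1-o(1)}$ exact gradient queries can be necessary, and that degree-$\ell$ deviations in dimension $d$ require $d^{\Omega(\ell)}$ queries, matching their $d^{O(\ell)}$.
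\end{itemize}
The proofs compile an arbitrary online adversary into a fixed game. For exact oracles, we use Gaussian masks that hide the adversary's future moves from queries of unlimited precision.
\end{abstract}

\section{Introduction}

Can an equilibrium be found faster than it can be learned? The standard route to correlated equilibria is to let each player run a no-regret algorithm~\cite{FV97,HM00}. It works for any set of deviations $\Phi$: if all players have average $\Phi$-regret at most $\eps$, their average play is an $\eps$-approximate $\Phi$-equilibrium~\cite{GJ03,GGM08}.

This route looks wasteful. A learner is charged for every round and must withstand an adversary. An equilibrium algorithm faces a fixed game, controls all the players, and can discard unsuccessful attempts. The ellipsoid against hope algorithm~\cite{PR08} exploits this freedom by weighting its queries only after it has seen all the answers. For these reasons, lower bounds on regret have counted as evidence that equilibria are hard to compute, but not as proof~\cite{DFGSZ24}.

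The gap is visible in the work of Zhang et al.~\cite{ZATB25}. They consider the set $\Phi^{\mathsf m}$ of deviations of the form $x\mapsto K\mathsf m(x)+c$, where $\mathsf m$ is a fixed feature map and $(K,c)$ has $k$ entries. The main example is the set of polynomials of degree $\ell$ in $d$ variables, with $k=d^{O(\ell)}$. They show that $\poly(k)$ is both sufficient and necessary for learning. For computation they give a $\poly(n,k,\log(1/\eps))$-time algorithm in $n$-player games, and list the lower bound as open~\cite[Table~1]{ZATB25}. More broadly, they ask which sets $\Phi$ admit efficient learning and which admit efficient computation.

\subsection{Our results: computation is as hard as learning}

We show that, for games with many players given by an oracle, these two questions have the same answer.

\begin{table}[h]
\centering\small
\caption{The query complexity of $\Phi$-equilibria. The lower bounds are proved here.}
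\medskip
\begin{tabular}{lcc}
\toprule
& Upper bound & Lower bound\\
\midrule
Every $\Phi$: accuracy after $T$ queries & $R^*_{T+1}$ & $R^*_{T+1}-o(1)$ as $n\to\infty$\\
Degree-$\ell$ polynomials: queries & $d^{O(\ell)}$~\cite{ZATB25} & $d^{\Omega(\ell)}$\\
Worst $k$-dimensional $\Phi$: queries & $\tilde O(k/\eps^2)$ & $k/\polylog k$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Arbitrary deviations}

Fix a finite strategy set and any $\Phi$. Let $\bar R_T$ be the minimax average $\Phi$-regret over $T$ rounds. Let $R^*_T$ be the same quantity when the learner may fix nonuniform weights for the rounds in advance. A query is a mixed strategy profile, and its answer is the expected utility vector of every player.

\begin{theorem}[Exact oracles; precise version in Theorem~\ref{thm:exact}]\label{thm:i1}
As the number of players tends to infinity, the best accuracy with which $\Phi$-equilibria can be computed from $T$ queries converges to $R^*_{T+1}$. Moreover, $\bar R_T/2\le R^*_{T+1}\le\bar R_T$.
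\end{theorem}

Thus independent learners are exactly optimal in the limit. Centralization, randomization, parallel queries and reweighting in hindsight all give nothing.

The number of players needed in Theorem~\ref{thm:i1} is polynomial in $T$ and in the number of strategies. It drops exponentially if the answers may have a small error, as in the statistical query model~\cite{K98}.

\begin{theorem}[Few players; precise version in Theorem~\ref{thm:approx}]\label{thm:i2}
If the answers have error $\alpha$, then $T$ queries cannot give accuracy below $R^*_{T+1}-\alpha$, already with $O(\alpha^{-4}\log^3(2T/\alpha))$ players.
\end{theorem}

\begin{corollary}\label{cor:poly}
For any family of strategy sets in $\R^d$ and sets of deviations, the following are equivalent.
\begin{enumerate}
\item Average $\Phi$-regret $\eps$ can be guaranteed against an adversary in $\poly(d,1/\eps)$ rounds.
\item An $\eps$-approximate $\Phi$-equilibrium of every $n$-player game can be found with $\poly(n,d,1/\eps)$ queries of error $1/\poly(d,1/\eps)$.
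\end{enumerate}
\end{corollary}

\subsubsection{Deviations of bounded dimension}

For the deviations of~\cite{ZATB25} we obtain exact answers and few players simultaneously. The hard games are also multilinear in the strategies of all the players.

\begin{theorem}[Precise version in Theorem~\ref{thm:degree}]\label{thm:i3}
In multilinear games with $\poly(d)$ players and extensive-form strategy sets of dimension $d$, computing a $1/\poly(\ell,\log d)$-approximate equilibrium against degree-$\ell$ deviations requires $d^{\Omega(\ell)}$ exact gradient queries, for $8\le\ell\le d^{1/21}$. There are also $k$-dimensional sets $\Phi^{\mathsf m}$ that require $k/\polylog k$ queries, with $n,d,1/\eps\le\polylog k$.
\end{theorem}

In particular, correlated equilibria of these games require $\exp(d^{\Omega(1)})$ queries at inverse polynomial accuracy, however the output is represented.

\subsection{Technical approach}

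\paragraph{Removing hindsight.} An adversary forces regret only on average, so an algorithm could keep just its lucky rounds. We use an adversary that has the same guarantee in each round, in expectation, and give independent copies of it to different players. All players share the same weights on the rounds, and no round is lucky for many of them.

\paragraph{Removing time.} A game does not know how many queries have been made. Ours contains the entire sequence of utility vectors, and at each profile it pays according to the first vector that makes a hidden deviation profitable. A profile chosen with knowledge of $t-1$ rounds is beaten by round $t$ at the latest. Each query therefore advances the algorithm by at most one round.

\paragraph{Removing error.} Exact expectations depend slightly on every part of the game, and a single real number could reveal all of it. We build the game from multilinear forms whose coefficient tensors are nearly orthogonal to any direction chosen too early. Small Gaussian noise then hides each tensor until its round arrives.

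\subsection{Further related work}

Hart and Nisan~\cite{HN18} and Babichenko and Barman~\cite{BB15} proved lower bounds for correlated equilibria under pure-profile queries. Those bounds disappear under the expectation oracle studied here. Hazan and Kale~\cite{HK07} showed that no-regret algorithms can be used to compute fixed points. Several papers derive lower bounds for learning from the hardness of \emph{sparse} equilibria~\cite{FGK23,AKSZ24,PR24b}. Our reduction goes in the opposite direction. Self-play can beat the adversarial rate at a cost polynomial in the number of players~\cite{DFG21}, and Theorem~\ref{thm:i1} shows that such a cost is unavoidable.

The strongest hardness results we know of are due to Anagnostides et al.~\cite{ADF26}. They prove PPAD-hardness for correlated equilibria of polytope games, and an exponential query bound in concave quadratic games, when the support is bounded and the accuracy depends on that bound. Cheval et al.~\cite{CHPS26} treat extensive-form games with quadratic support. These results need only a constant number of players, which ours do not achieve. They concern the set of all deviations, whereas ours hold for every $\Phi$ and leave the output unrestricted. Farina and Perdomo~\cite{FP26} give general reductions for upper bounds on $\Phi$-regret.

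We borrow several ideas. Minimax duality for regret is standard~\cite{AABR09}. Revealing one link of a chain per round goes back to Nemirovski~\cite{N94}. The stopping rule of Section~\ref{sec:approx} is a variant of the sparse vector technique~\cite{DR14}. The adversary of Section~\ref{sec:degree} modifies the tree adversaries with random skips of~\cite{DDFG24,PR24a}, and it uses the strategy set and the nearly orthogonal embedding of~\cite{DFGSZ24}.

\section{Preliminaries}

\paragraph{Notation.} We write $[N]=\{1,\dots,N\}$, and $\Delta(S)$ for the distributions on $S$. A function of several vectors is \emph{multiaffine} if it is affine in each of them. By Hoeffding's inequality, an average of $n$ independent variables in $[-1,1]$ exceeds its mean by $\delta$ with probability at most $e^{-n\delta^2/2}$.

\paragraph{Decision problems.} A \emph{decision problem} $(\cV,\cU,\Phi)$ consists of:
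\begin{itemize}
\item a finite set $\cV\subset\R^d$ of pure strategies, with convex hull $\cX$;
\item a set $\cU\subset\R^d$ of utility vectors, which is the unit ball of a norm $\|\cdot\|_\cU$ and is scaled so that $\ip{u,x-x'}\le1$ for $u\in\cU$ and $x,x'\in\cX$;
\item a nonempty set $\Phi$ of maps $\cV\to\cX$.
\end{itemize}
Put $\gain(\phi,u,x)=\ip{u,\phi(x)-x}$. This is linear in $u$ and at most $\|u\|_\cU$ in absolute value.

\subsection{Online learning and $\Phi$-regret}

In round $t$, a learner chooses $\mu_t\in\Delta(\cV)$ as a function of $u_1,\dots,u_{t-1}\in\cU$. For weights $p\in\Delta([N])$, let
\[
R(p)=\inf_{\text{learner}}\ \sup_{u_1,\dots,u_N\in\cU}\ \sup_{\phi\in\Phi}\ \sum_{t=1}^Np_t\,\E_{x\sim\mu_t}\gain(\phi,u_t,x).
\]
The minimax average regret $\bar R_N$ is $R(p)$ for uniform $p$. We set $R^*_N=\inf_pR(p)$.

\subsection{Games and oracle access}

An $n$-player game consists of functions $g_i:\cV^{n-1}\to\cU$. The utility of player $i$ is $\ip{g_i(x_{-i}),x_i}$. We call the game \emph{multilinear} if each $g_i$ is multiaffine. Every game is multilinear when $\cV$ is the vertex set of a simplex. A distribution $\pi\in\Delta(\cV^n)$ is an \emph{$\eps$-approximate $\Phi$-equilibrium} if
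\[
\gap(\pi):=\max_i\sup_{\phi\in\Phi}\E_{x\sim\pi}\gain(\phi,g_i(x_{-i}),x_i)\le\eps.
\]
Equilibria are thus distributions over pure strategies. The algorithms of~\cite{ZATB25} apply under this convention; see Remark~3.2 there.

A \emph{query} is a product distribution $\mu$ on $\cV^n$. The \emph{exact oracle} returns $\E_{x\sim\mu}g_i(x_{-i})$ for all $i$. In a multilinear game this is the gradient oracle of~\cite{ZATB25}. An \emph{$\alpha$-accurate oracle} may return any vectors within $\alpha$ of these in $\|\cdot\|_\cU$.

A \emph{$(T,P)$-algorithm} is a randomized algorithm that makes $T\ge1$ adaptive rounds of at most $P$ queries each, and then outputs any $\pi\in\Delta(\cV^n)$. It knows the decision problem. It \emph{achieves $\eps$} if $\gap(\pi)\le\eps$ with probability at least $2/3$, for every game and every admissible oracle.

\begin{proposition}[Folklore]\label{prop:upper}
For every $n$, $\alpha\ge0$ and $\eps>R^*_{T+1}+2\alpha$, some $(T,1)$-algorithm achieves $\eps$ with an $\alpha$-accurate oracle.
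\end{proposition}
\begin{proof}
Choose nearly optimal weights $p\in\Delta([T+1])$ and give each player a nearly optimal learner. In round $t\le T$, query their profile $\mu^{(t)}$ and give each learner a point of $\cU$ nearest to its answer. This point is within $2\alpha$ of the truth. Output $\sum_{t=1}^{T+1}p_t\mu^{(t)}$. Its gap is the largest weighted regret of a player against the true expected utilities.
\end{proof}

\section{An adversary that wins every round}

\begin{definition}
An \emph{adversary} of horizon $N$ is a finite probability space with a filtration $\cF_0\subseteq\dots\subseteq\cF_N$, utility vectors $h_t\in\cU$ that are $\cF_t$-measurable, and a deviation $\phi\in\Phi$ that is $\cF_N$-measurable. Its \emph{margin} in round $t$ is $\E\gamma_t$, where
\[
\gamma_t=\min_{x\in\cV}\E[\gain(\phi,h_t,x)\mid\cF_{t-1}].
\]
\end{definition}

\begin{lemma}\label{lem:adv}
For every $\gamma<R^*_N$, some adversary of horizon $N$ has margin at least $\gamma$ in every round. Moreover, $\bar R_T/2\le R^*_{T+1}\le\bar R_T$.
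\end{lemma}
\begin{proof}
Let $\mathcal C\subseteq[-1,1]^N$ be the set of margin vectors of adversaries. It is convex, because one can choose between two adversaries with a coin revealed in $\cF_0$. We claim that $\sup_{c\in\mathcal C}\ip{p,c}=R(p)$.

Against an adversary with margins $c$, any learner has expected weighted regret at least $\ip{p,c}$. This gives one inequality.

For the other, fix $\eta>0$. The set of learners is a product of simplices, one for each history, so it is compact. Each tuple $(\phi,u_1,\dots,u_N)$ defines a continuous affine payoff on this set, and the open sets where these payoffs exceed $R(p)-\eta$ cover it. Take a finite subcover. Only finitely many histories now matter, so the minimax theorem gives a distribution on these tuples against which every learner has expected payoff at least $R(p)-\eta$. Put $h_t=u_t$, let $\cF_t$ be generated by $u_1,\dots,u_t$ for $t<N$, and let $\cF_N$ reveal everything. The learner that plays a minimizer in the definition of $\gamma_t$ has expected payoff $\sum_tp_t\E\gamma_t$. The claim follows.

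A second use of the minimax theorem gives
\begin{equation}\label{eq:dual}
\sup_{c\in\mathcal C}\min_tc_t=\min_p\sup_{c\in\mathcal C}\ip{p,c}=R^*_N,
\end{equation}
which is the first assertion.

Giving the last round weight zero shows $R^*_{T+1}\le\bar R_T$. For the lower bound, take an adversary of horizon $T$ whose margins average at least $\bar R_T-\eta$. Pad it on both sides with rounds that have utility $0$ and reveal nothing. Draw $s$ uniformly from $\{-T,\dots,T-1\}$, reveal $s$ and the information up to round $s$, and play rounds $s+1,\dots,s+T+1$, revealing everything at the end. For each $t\in[T+1]$, the index $s+t$ equals any given element of $[T]$ with probability $1/(2T)$. Every margin is therefore at least $(\bar R_T-\eta)/2$, and \eqref{eq:dual} applies.
\end{proof}

When we take independent copies of an adversary, we index them by superscripts and write $\cF_t$ for their joint information at time $t$. The copies remain independent conditionally on $\cF_t$.

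\section{A lower bound with few players}\label{sec:approx}

We first describe a stable rule for selecting the first large entry of a vector. Fix $\theta\in\R$ and $\beta>0$. For $y\in\R^N$, let
\[
q_t(y)=\min\{1,e^{\beta(y_t-\theta)}\},\qquad \lambda_t(y)=q_t(y)\prod_{s<t}(1-q_s(y)).
\]
The weights $\lambda_t(y)$ are nonnegative and sum to at most $1$.

\begin{lemma}\label{lem:stop}
(a) $\|\lambda(y)-\lambda(y')\|_1\le2\beta\|y-y'\|_\infty$.

(b) If $y_t\ge\theta$, then $\lambda(y)=\lambda(y_1,\dots,y_{t-1},\theta,\dots,\theta)$ is a distribution on $[t]$, and $\ip{\lambda(y),y}\ge\theta-(\ln N)/\beta$.
\end{lemma}
\begin{proof}
Draw independent uniform $\upsilon_1,\dots,\upsilon_N\in[0,1]$. Then $\lambda_t(y)$ is the probability that $t$ is the first index with $\upsilon_t\le q_t(y)$. Condition on the first $t$ with $\upsilon_t\le\max\{q_t(y),q_t(y')\}$. Both rules stop there with probability at least $e^{-\beta\|y-y'\|_\infty}$. If there is no such $t$, neither stops. This proves (a).

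In (b), the first assertion holds because $q_t(y)=1$. For the second, $\lambda_s\le e^{\beta(y_s-\theta)}$ gives $y_s\ge\theta+(\ln\lambda_s)/\beta$, and the entropy of $\lambda$ is at most $\ln N$.
\end{proof}

\begin{theorem}[Precise version of Theorem~\ref{thm:i2}]\label{thm:approx}
There is an absolute constant $C$ with the following property. Fix any decision problem, $\alpha\in(0,1)$ and $n\ge C\alpha^{-4}\ln^3(2TP/\alpha)$. If a $(T,P)$-algorithm achieves $\eps$ in $n$-player games with an $\alpha$-accurate oracle, then $\eps\ge R^*_{T+1}-\alpha$.
\end{theorem}
\begin{proof}
Set
\[
N=T+1,\quad\gamma=R^*_N-\frac\alpha8,\quad\beta=\frac{8\ln(2N)}\alpha,\quad\delta=\frac\alpha{16\beta},\quad\theta=\gamma-\delta.
\]
For large $C$ we have $n\ge1/\delta$, and $\zeta:=2Ne^{-n\delta^2/8}$ is at most $\alpha/(12(TP+1))$.

\emph{The game.} Take $n$ independent copies of an adversary whose margins are all at least $\gamma$. For $x\in\cV^n$, define $M(x)\in\R^N$ by
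\[
M_t(x)=\frac1n\sum_{i=1}^n\gain(\phi^i,h^i_t,x_i).
\]
Let $M^{-i}(x)$ be the same sum without its $i$th term. It does not depend on $x_i$, and $\|M^{-i}(x)-M(x)\|_\infty\le1/n\le\delta$. Put
\[
g_i(x_{-i})=\sum_{t=1}^N\lambda_t(M^{-i}(x))\,h^i_t\in\cU.
\]
If $M_N(x)\ge\theta$, then Lemma~\ref{lem:stop} gives
\begin{equation}\label{eq:avg}
\frac1n\sum_i\gain(\phi^i,g_i(x_{-i}),x_i)\ge\ip{\lambda(M(x)),M(x)}-2\beta\delta\ge\theta-\frac\alpha4.
\end{equation}

\emph{The oracle.} For a query $\mu$ in round $t$, let $\hat y_s=\E_{x\sim\mu}\E[M_s(x)\mid\cF_{t-1}]$ for $s<t$, and $\hat y_s=\theta$ for $s\ge t$. The \emph{simulated answer} for player $i$ is $\sum_{s\le t}\lambda_s(\hat y)h^i_s$. It uses only $\mu$ and $\cF_t$. Our oracle returns the simulated answers when they are $\alpha$-accurate, and the exact answers otherwise.

Fix the algorithm's coins and run it on simulated answers throughout. By induction, its queries in round $t$ are $\cF_{t-1}$-measurable, and its output $\pi$ is $\cF_{N-1}$-measurable.

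Consider a query $\mu$ in round $t$. Call $x$ \emph{typical} if $M_t(x)\ge\theta$ and $|M_s(x)-\hat y_s|\le\delta$ for all $s<t$. Draw $x\sim\mu$. Conditionally on $\cF_{t-1}$, each $M_s(x)$ is an average of $n$ independent variables, since $\mu$ is a product distribution. For $s<t$ its conditional mean is $\hat y_s$. For $s=t$ its conditional mean is at least $\frac1n\sum_i\gamma^i_t$, which is at least $\gamma-\delta/2$ except with probability $e^{-n\delta^2/8}$. By Hoeffding's inequality, $x$ is atypical with probability at most $\zeta$.

By Markov's inequality, the atypical profiles have $\mu$-mass at most $\alpha/4$, except with probability $4\zeta/\alpha$. For typical $x$, Lemma~\ref{lem:stop} gives $\|\lambda(M^{-i}(x))-\lambda(\hat y)\|_1\le4\beta\delta=\alpha/4$. The simulated answer then has error at most $\alpha/4+2\cdot\alpha/4<\alpha$.

\emph{The output.} The bound on $M_t(x)$ holds for every $\cF_{t-1}$-measurable profile $x$, so it does not need a product distribution. Hence, except with probability $4\zeta/\alpha$, the output $\pi$ puts mass at most $\alpha/4$ on profiles with $M_N(x)<\theta$. All gains lie in $[-1,1]$, so \eqref{eq:avg} then yields
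\[
\gap(\pi)\ge\theta-\alpha/4-\alpha/2\ge R^*_N-\alpha.
\]
The total failure probability is at most $(TP+1)\cdot4\zeta/\alpha\le1/3$. Outside this event, the simulated run is also the run against our oracle. Averaging over the coins, there is a fixed game and oracle for which $\gap(\pi)\ge R^*_N-\alpha$ with probability at least $2/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Proposition~\ref{prop:upper} shows that the first statement implies the second. Conversely, suppose that $(nd/\eps)^c$ queries of error $\alpha=(\eps/d)^c$ suffice, where $c\ge1$. Take the least $n$ allowed by Theorem~\ref{thm:approx} with $P=1$. Since $n$ grows only polylogarithmically in $T$, some $T=\poly(d,1/\eps)$ satisfies $(nd/\eps)^c\le T$. For this $T$ we get $\bar R_T\le2R^*_{T+1}\le2(\eps+\alpha)\le4\eps$.
\end{proof}

\section{A lower bound for exact oracles}\label{sec:exact}

The previous proof used the oracle's error to conceal a weak dependence on the future. To handle exact answers, we record how a strategy can exploit future information.

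\begin{definition}\label{def:lock}
Fix an encoding $\chi:\cV\to[-1,1]^{d'}$. An adversary of horizon $N$ is \emph{$(J,\gamma)$-locked} if there are random vectors $w_1,\dots,w_B\in\R^{d'}$, called \emph{locks}, and deterministic times $t_1\le\dots\le t_B$ in $[N]$, such that:
\begin{enumerate}
\item[(i)] $\|w_b\|_1\le1$, $w_b$ is $\cF_{t_b}$-measurable, and $\E[w_b\mid\cF_{t_b-1}]=0$;
\item[(ii)] at most $J$ locks have the same time;
\item[(iii)] for each $t$ there are a random variable $\tilde\gamma_t\in[-1,1]$ with $\E\tilde\gamma_t\ge\gamma$, and constants $c_{t,b}$ with $\sum_b|c_{t,b}|\le J$, such that in every outcome
\[
\gain(\phi,h_t,x)\ge\tilde\gamma_t+\sum_{b:\,t_b\ge t}c_{t,b}\ip{w_b,\chi(x)}\qquad\text{for all }x\in\cV.
\]
\end{enumerate}
\end{definition}

In words, a strategy can escape the margin in round $t$ only by correlating with a lock that is not yet known.

\begin{theorem}\label{thm:lock}
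Suppose there is a $(J,\gamma)$-locked adversary of horizon $T+1$. Let $\alpha\in(0,1)$ and $n\ge\poly(J,d',1/\alpha,\log(2TPd))$, for a suitable universal polynomial. If a $(T,P)$-algorithm achieves $\eps$ in $n$-player games with the exact oracle, then $\eps\ge\gamma-\alpha$. This holds even if every $g_i$ is promised to be multiaffine in the vectors $\chi(x_j)$.
\end{theorem}

\paragraph{Overview.} We prove $\eps\ge\gamma-33\alpha$ and then rescale $\alpha$. Put $N=T+1$ and assume $B\ge1$. Take $r$ independent copies of the adversary and arrange the players in $n_0$ rows of length $r$. Players in column $i$ face copy $i$. Any further players have zero utility and affect nobody. We first choose a utility vector as a function of the average row, and then implement this choice by a masked multiaffine map.

The encoded strategies of a row form a point of $\cZ=([-1,1]^{d'})^r$. We use the inner product $\ip{z,z'}=\frac1r\sum_i\ip{z^i,z'^i}$, so $\|z\|^2\le d'$ on $\cZ$. Let $W_b=(w_b^i)_{i\le r}$, so that $\|W_b\|\le1$ and $|\ip{W_b,z}|\le1$ on $\cZ$. Let $H_t=(h_t^i)_{i\le r}$ and $H_{N+1}=0$. For tuples of utility vectors, $\|\cdot\|_\cU$ denotes the largest norm of a component. Coordinates of utility vectors refer to an Auerbach basis, in which $\|u\|_\infty\le\|u\|_\cU\le\|u\|_1$.

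The parameters are as follows. The integer $s$ is even and is fixed in Section~\ref{sec:together}. The integer $a$ is the least odd number above $2(J/\alpha)^2\ln(4s)$. We put
\[
m=sa,\qquad K=8a^2d'Jm+3,\qquad q=\lceil(8K^2/\alpha)^2\rceil,\qquad n_0=\lceil8K(q+1)^2m^2/\alpha\rceil.
\]
We choose $r\ge64m^3d'^2$, polynomial in $m$, $d'$ and $\log(JN)$, so that each of the following events has probability at least $19/20$:
\begin{enumerate}
\item[(E1)] $\frac1r\sum_i\tilde\gamma^i_t\ge\gamma-\alpha$ for all $t$;
\item[(E2)] $|\ip{W_b,W_{b'}}|\le1/(8a^2d')$ whenever $t_b\ne t_{b'}$.
\end{enumerate}
Both follow from Hoeffding's inequality and a union bound. In (E2), the summands have mean zero by (i), and $B\le JN$ by (ii).

\subsection{Choosing a round}

Let $f:\{\pm1\}^m\to\{\pm1\}$ be the product of $s$ majority functions on disjoint blocks of size $a$. We identify $f$ with its multilinear extension $\sum_S\hat f(S)\prod_{l\in S}y_l$. Majority is odd, so $\hat f(S)=0$ for $|S|<s$. Also $\sum_S\hat f(S)^2=1$. For $b\ge1$, define the \emph{gate}
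\[
\Gamma_b(z_1,\dots,z_m)=f(\ip{W_b,z_1},\dots,\ip{W_b,z_m}).
\]
Set $\Gamma_0\equiv1$ and $t_0=0$, and abbreviate $\Gamma_b(z)=\Gamma_b(z,\dots,z)$.

\begin{lemma}\label{lem:gate}
For $z\in\cZ$ and $b\ge1$ we have $\Gamma_b(z)\in[0,1]$, and $\Gamma_b(z)\ge1/2$ if $|\ip{W_b,z}|\ge\alpha/J$. If (E2) holds and $2^s\ge B$, then $\sum_{b=0}^B|\Gamma_b|\le K-1$ on $\cZ^m$.
\end{lemma}
\begin{proof}
The value $\Gamma_b(z)$ is the $s$th power of the expected majority of $a$ independent signs with mean $\ip{W_b,z}$. If $|\ip{W_b,z}|\ge\alpha/J$, this expectation has absolute value at least $1-2e^{-a\alpha^2/(2J^2)}\ge1-1/(2s)$. The first two claims follow.

The extension of majority vanishes at $0$ and has partial derivatives at most $1$ in absolute value. Hence $|\Gamma_b(z_1,\dots,z_m)|\le2^{-s}$ unless $|\ip{W_b,z_l}|>1/(2a)$ for some $l$. Suppose that $j$ locks with distinct times satisfy this for the same $z_l$. Adding them with suitable signs and applying Cauchy--Schwarz gives
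\[
\Big(\frac j{2a}\Big)^2\le d'\Big(j+\frac{j^2}{8a^2d'}\Big),
\]
so $j\le8a^2d'$. Thus at most $8a^2d'Jm$ gates with $b\ge1$ exceed $2^{-s}$ in absolute value, and each is at most $1$. The others, together with $\Gamma_0$, contribute at most $2$.
\end{proof}

Let $\psi(y)=\max\{0,4-8|y|\}$, which has integral $1$ on $[0,1/2]$. Define
\[
S_b(z)=\sum_{b'>b}\Gamma_{b'}(z),\qquad\lambda_b(z)=\int_{S_b(z)}^{S_b(z)+\Gamma_b(z)}\psi(y)\,dy,\qquad G(z)=\sum_{b=0}^B\lambda_b(z)H_{t_b+1}.
\]
The intervals of integration tile $[0,S_0(z)+1]$, so $\lambda(z)$ is a distribution and $G(z)\in\cU^r$. Informally, $G$ plays the round just after the last lock with which $z$ is correlated. Put $\Lambda(z)=4\sum_{b:\,t_b=N}\Gamma_b(z)$.

\begin{lemma}\label{lem:margin}
Assume (E1). Consider a pure profile whose encoded rows have average $\bar z$. If each player in column $i$ has utility vector $G(\bar z)^i$ and deviates by $\phi^i$, then the average gain is at least $\gamma-2\alpha-\Lambda(\bar z)$.
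\end{lemma}
\begin{proof}
If $\lambda_b(\bar z)>0$, then $S_b(\bar z)<1/2$. By Lemma~\ref{lem:gate}, every lock $b'$ with $t_{b'}\ge t_b+1$ then has $|\ip{W_{b'},\bar z}|<\alpha/J$. If $t_b<N$, averaging (iii) over the players shows that $H_{t_b+1}$ gives average gain at least $\gamma-2\alpha$. The indices with $t_b=N$ give gain $0$ and have total weight at most $\Lambda(\bar z)$. Since $\gamma\le1$, the claim follows.
\end{proof}

\subsection{Masking the gates}

Let $\mathcal H$ be the $m$th tensor power of $\R\oplus(\R^{d'})^r$. For $\mathbf z=(z_1,\dots,z_m)\in\cZ^m$, put
\[
\xi(\mathbf z)=\bigotimes_{l=1}^m\big(1,z_l/\sqrt{md'}\big),\qquad\|\xi(\mathbf z)\|^2\le(1+1/m)^m\le3.
\]
Let $Y_b=\sum_S\hat f(S)Y_{b,S}$, where the $l$th factor of the tensor $Y_{b,S}$ is $(0,\sqrt{md'}\,W_b)$ if $l\in S$ and $(1,0)$ otherwise. Then $\Gamma_b(\mathbf z)=\ip{Y_b,\xi(\mathbf z)}$. The norm of $Y_b$ may be enormous, but its component along a direction chosen before time $t_b$ is tiny.

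\begin{lemma}\label{lem:hide}
If $t<t_b$ and $v\in\mathcal H$ is $\cF_t$-measurable, then $\E[\ip{Y_b,v}^2\mid\cF_t]\le4^{-s}\|v\|^2$.
\end{lemma}
\begin{proof}
Work conditionally on $\cF_t$, and let $(W_b',Y_b')$ be an independent copy of $(W_b,Y_b)$. Tensors with different sets $S$ are orthogonal, so
\[
\ip{Y_b,Y_b'}=\sum_S\hat f(S)^2\big(md'\ip{W_b,W_b'}\big)^{|S|}.
\]
By (i), $\ip{W_b,W_b'}$ is an average of $r$ independent mean-zero variables in $[-1,1]$. Integrating Hoeffding's bound shows that its $2j$th moment is at most $2\,j!\,(2/r)^j\le(4j/r)^j$. Jensen's inequality now gives
\[
\E\ip{Y_b,Y_b'}^2\le\max_{s\le j\le m}(4jm^2d'^2/r)^j\le16^{-s}.
\]
The left side is the squared Frobenius norm of $\E[Y_bY_b^\top]$. The operator norm is therefore at most $4^{-s}$.
\end{proof}

Take independent standard Gaussian vectors $Z_{b,j}\in\mathcal H$, for $b\in[B]$ and $0\le j\le dr$. The \emph{masked tensors} of lock $b$ are
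\[
Y_b+\sigma Z_{b,0}\qquad\text{and}\qquad H_{t_b+1}[j]\,Y_b+\sigma Z_{b,j}\quad(1\le j\le dr).
\]
Their inner products with $\xi(\mathbf z)$ define a scalar $A_b(\mathbf z)$ and a vector $C_b(\mathbf z)\in(\R^d)^r$. These are noisy versions of $\Gamma_b(\mathbf z)$ and $\Gamma_b(\mathbf z)H_{t_b+1}$. Set $A_0=1$ and $C_0=H_1$. We choose $\sigma$ so that the following holds with probability at least $19/20$:
\begin{enumerate}
\item[(E3)] $|\ip{\sigma Z_{b,j},\xi(\mathbf z)}|\le\alpha/(KBd)$ for all $b$, $j$ and $\mathbf z\in\cZ^m$.
\end{enumerate}
By multiaffinity it suffices to check the $2^{mrd'}$ vertices of $\cZ^m$. A Gaussian tail bound and a union bound show that we may take $1/\sigma=\poly(K,B,d,m,r,d',1/\alpha)$. Under (E3), everywhere on $\cZ^m$,
\begin{equation}\label{eq:noise}
\sum_b|A_b-\Gamma_b|\le\alpha/K,\qquad\sum_b\|C_b-\Gamma_bH_{t_b+1}\|_\cU\le\alpha/K.
\end{equation}

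\subsection{The game}

For $y\in[-K,K]^q$, let $\Psi(y)=\E\,\psi\big(\frac Kq\sum_l\varsigma_l\big)$, where the $\varsigma_l$ are independent signs with means $y_l/K$. This is a multiaffine polynomial, which we extend to $\R^q$. It takes values in $[0,4]$ on $[-K,K]^q$. Since $\psi$ is $8$-Lipschitz,
\[
|\Psi(y,\dots,y)-\psi(y)|\le8K/\sqrt q\le\alpha/K\qquad\text{for }|y|\le K.
\]
For $\mathbf z^0,\dots,\mathbf z^q\in\cZ^m$, define
\[
F(\mathbf z^0,\dots,\mathbf z^q)=\sum_{b=0}^BC_b(\mathbf z^0)\int_0^1\Psi\Big(\Big(\theta A_b(\mathbf z^l)+\sum_{b'>b}A_{b'}(\mathbf z^l)\Big)_{l=1}^q\Big)\,d\theta.
\]
This is a multiaffine function of $(q+1)m$ rows. Assume (E2) and (E3). By Lemma~\ref{lem:gate} and \eqref{eq:noise}, all arguments of $\Psi$ lie in $[-K,K]$, and $\|F\|_\cU\le4K$. Since $\lambda_b=\Gamma_b\int_0^1\psi(\theta\Gamma_b+S_b)\,d\theta$, we also have
\[
\|F(z,\dots,z)-G(z)\|_\cU\le4\alpha/K+K(\alpha/K+8\alpha/K)\le13\alpha.
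\]

For each row $j$, draw $M$ independent uniform tuples of $(q+1)m$ distinct rows other than $j$. Let $\tilde g_j(z_1,\dots,z_{n_0})$ be the average of $F$ over these tuples.

If the entries of a tuple were drawn independently from all rows, the expectation of $F$ would be $F(\bar z,\dots,\bar z)$. Such a tuple repeats a row or contains $j$ with probability at most $(q+1)^2m^2/n_0\le\alpha/(8K)$. So the expectation of $\tilde g_j$ over the tuples is within $\alpha$ of $F(\bar z,\dots,\bar z)$. Now apply Hoeffding's inequality to each coordinate at each vertex of $\cZ^{n_0}$. For $M=\poly(K,d,n_0,r,d',1/\alpha)$, the following has conditional probability at least $19/20$:
\begin{enumerate}
\item[(E4)] everywhere on $\cZ^{n_0}$, each $\tilde g_j$ is within $\alpha$ of its expectation over the tuples.
\end{enumerate}

The players in row $j$ receive the utility vectors $g_j=\tilde g_j/(1+15\alpha)$. These do not depend on row $j$ and are multiaffine in the encoded strategies. Under (E1)--(E4) we have $\|\tilde g_j-G(\bar z)\|_\cU\le15\alpha$. Hence $g_j\in\cU^r$ and $\|g_j-G(\bar z)\|_\cU\le30\alpha$. The game is therefore admissible, and Lemma~\ref{lem:margin} shows that every distribution $\pi$ satisfies
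\begin{equation}\label{eq:gap}
\gap(\pi)\ge\gamma-32\alpha-\E_\pi\Lambda(\bar z).
\end{equation}

\subsection{Putting everything together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:lock}]
Run the algorithm on the random game, without conditioning on any event. If it receives inadmissible answers, let it continue arbitrarily within its query budget.

By multiaffinity, the answer to a query is obtained by evaluating each $g_j$ at the expected encodings. This requires the inner products of the masked tensors with at most $n_0M(q+1)$ vectors $\xi(\mathbf z)$, which depend only on the query and the tuples. Write the span of all such vectors from rounds $1,\dots,t$ as an orthogonal sum $E_1\oplus\dots\oplus E_t$. The \emph{record} of round $t$ consists of the projections of all masked tensors onto $E_t$. The answers in round $t$ can be computed from $H_1$, the tuples and the records so far.

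We compare this \emph{real run} with an \emph{ideal run}. In round $t$ of the ideal run, for each lock with $t_b\ge t$, we record the projections of the noise $\sigma Z_{b,j}$ alone. The answers are computed from the records by the same formulas.

If $t_b<t$, then both $Y_b$ and $H_{t_b+1}$ are $\cF_t$-measurable. Fix the noise, the tuples and the coins, which are independent of the adversaries. By induction, in the ideal run $E_t$ is $\cF_{t-1}$-measurable and the output $\pi$ is $\cF_{N-1}$-measurable. Writing $\Pi_t$ for the projection onto $E_t$, Lemma~\ref{lem:hide} gives
\begin{equation}\label{eq:ideal}
\E_{\rm ideal}\|\Pi_tY_b\|^2\le Pn_0M(q+1)4^{-s}\quad(t_b\ge t),\qquad\E_{\rm ideal}\,\E_\pi\Lambda(\bar z)\le4\sqrt3\,J2^{-s}.
\end{equation}

Now condition instead on the adversaries, the tuples, the coins and the records before round $t$. This determines $E_t$, which is orthogonal to all earlier subspaces. In both runs, the next record is therefore Gaussian with covariance $\sigma^2I$ on each copy of $E_t$. The squared distance between the two means is at most $(1+dr)\sum_{b:\,t_b\ge t}\|\Pi_tY_b\|^2$. By the chain rule, the joint laws of adversaries, tuples, coins and records satisfy
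\[
\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\frac{TB(1+dr)\,Pn_0M(q+1)}{2\sigma^2}\,4^{-s}.
\]
The coefficient of $4^{-s}$ is polynomial in $s,T,P,J,d,d'$ and $1/\alpha$. So some even $s=O(\log(2TPJdd'/\alpha))$ makes this divergence at most $1/200$, makes the last bound in \eqref{eq:ideal} at most $\alpha/20$, and satisfies $2^s\ge B$. The number of players $n_0r$ is then as claimed.

By Markov's inequality, $\E_\pi\Lambda(\bar z)\le\alpha$ with probability at least $19/20$ in the ideal run. By Pinsker's inequality, this has probability at least $9/10$ in the real run. The events (E1)--(E4) hold together with probability at least $4/5$. Thus, with probability at least $7/10$, the game is admissible and \eqref{eq:gap} gives $\gap(\pi)\ge\gamma-33\alpha$. If the algorithm achieved a smaller $\eps$, this probability would be at most $1/3$.
\end{proof}

Every adversary is locked for a large enough $J$, which gives our first main result.

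\begin{theorem}[Precise version of Theorem~\ref{thm:i1}]\label{thm:exact}
Fix any decision problem. Let $\eps_n(T,P)$ be the infimum of the accuracies achieved by $(T,P)$-algorithms in $n$-player games with the exact oracle. For $\alpha\in(0,1)$ and $n\ge\poly(T,|\cV|,1/\alpha,\log(2Pd))$,
\[
R^*_{T+1}-\alpha\le\eps_n(T,P)\le R^*_{T+1}.
\]
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, take the adversary of Lemma~\ref{lem:adv} with $N=T+1$ and $\gamma=R^*_N-\alpha/2$. Let $\chi(x)\in\R^\cV$ be the indicator vector of $x$, and let $y_t=(\gain(\phi,h_t,x))_{x\in\cV}$. For $t\le t'\le N$, introduce a lock with time $t'$:
\[
w_{t,t'}=\frac{\E[y_t\mid\cF_{t'}]-\E[y_t\mid\cF_{t'-1}]}{2|\cV|}.
\]
Then $y_t=\E[y_t\mid\cF_{t-1}]+2|\cV|\sum_{t'\ge t}w_{t,t'}$, and every entry of the first term is at least $\gamma_t$. The adversary is therefore $(2N|\cV|,\gamma)$-locked. Apply Theorem~\ref{thm:lock} with $\alpha/2$.
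\end{proof}

\section{Tight lower bounds for deviations of bounded dimension}\label{sec:degree}

To get superpolynomial bounds from Theorem~\ref{thm:lock}, we need an adversary with $J$ much smaller than $T$. We construct one with $J=O(\log T)$ whose deviation is a low-degree polynomial.

We use the decision problem of~\cite{DFGSZ24}. The player chooses a level $j\in\{0,\dots,L\}$, observes an element of $[D]$, and chooses a sign. A pure strategy is a vector in $(\R^D)^{L+1}$ whose $j$th block lies in $\{\pm1\}^D$ and whose other blocks vanish. Let $\cV$ be the set of these vectors, and let $\cU=\{u:|\ip{u,x}|\le1/2\text{ for all }x\in\cV\}$.

\begin{proposition}\label{prop:tree}
Let $L\ge1$, let $\ell\ge4$ be even, and suppose that
\[
0<\kappa\le2^{-13}\ell^{-2}L^{-3},\qquad2^L\kappa^{\ell/2-2}\le1,\qquad D\ge3L/\kappa^2.
\]
There are fewer than $2^{L+1}$ fixed linear forms $\rho_a$ with the following property. If $\Phi$ contains all maps $\cX\to\cX$ that are affine in the features $\rho_a(x)^\ell$, then there is an $(L+1,\,2^{-12}\ell^{-2}L^{-3})$-locked adversary of horizon $2^L$, with $\chi(x)=x$.
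\end{proposition}
\begin{proof}
Put $\omega=1/(4\ell)$, $\eta=\omega/(16L^2)$ and $\zeta=\eta\omega/L=2^{-8}\ell^{-2}L^{-3}$. Then $\kappa\le\zeta/32$.

\emph{Embedding a tree.} Consider the complete binary tree of depth $L$, and identify its leaves from left to right with the rounds $1,\dots,2^L$. Assign to each node $a$ of depth $j$ a strategy $v_a$ of level $j$, so that $|\ip{v_a,v_b}|\le\kappa D$ for $a\ne b$. At each level, a random assignment fails with probability less than $4^Le^{-D\kappa^2/2}\le1$, so a valid one exists. Fix it, and then multiply the vector of each leaf by an independent uniform sign.

Let $\rho_a(x)=\ip{v_a,x}/D$. The features $\rho_a^\ell$ do not depend on the signs. At any one level, the Gram matrix of the unit vectors $(v_a/\sqrt D)^{\otimes(\ell/2-1)}$ has norm at most $1+2^L\kappa^{\ell/2-1}\le1+\kappa$. Hence
\begin{equation}\label{eq:gram}
\sum_a\rho_a(x)^{\ell-2}\le1+\kappa\qquad\text{for }x\in\cV.
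\end{equation}
The weights $q_a(x)=\rho_a(x)^\ell/(1+\kappa)$ are thus nonnegative and sum to at most $1$ on $\cV$. By convexity, the same holds on $\cX$.

\emph{The adversary.} Each internal node is \emph{cut} independently with probability $1/(2L)$. If $a$ is cut, let $\nxt(a)$ be its left child and put $\tau_a=1/2$. Otherwise let $\nxt(a)$ be its right child and put $\tau_a=\eta$. For leaves put $\tau_a=0$. With $o$ denoting the root, define
\[
y_a=(1-\zeta-\tau_a)v_a+\tau_av_{\nxt(a)}+\zeta v_o,\qquad\phi(x)=v_o+\sum_aq_a(x)(y_a-v_o).
\]
This maps $\cX$ to $\cX$, so $\phi\in\Phi$.

A node is \emph{live} if it does not lie in the right subtree of a cut node. Let $b_0,\dots,b_L$ be the path from the root to leaf $t$. The \emph{active path} $a_0,\dots,a_L$ of round $t$ follows $b_0,b_1,\dots$ as long as these nodes are live, and then follows $\nxt$. Define
\[
\ip{u_t,x}=\sum_{j=0}^L(1+j\omega/L)\,\rho_{a_j}(x),\qquad h_t=u_t/4\in\cU.
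\]
The \emph{time} of a leaf is its round, and the time of an internal node is the first round in its right subtree. Let $\cF_t$ reveal the signs and cuts of all nodes with time at most $t$. The liveness of each $b_j$ is then $\cF_t$-measurable. If the active path leaves $b_0,\dots,b_L$, it enters a subtree whose times all precede $t$. So $h_t$ is $\cF_t$-measurable.

\emph{The gain.} Fix a round $t$ and a strategy $x\in\cV$ of level $j$. Write $a=a_j$, $\beta=1+j\omega/L$, $\rho=\rho_a(x)$ and $s=|\rho|$. Define
\[
\Delta=\begin{cases}0&\text{if $a$ is a leaf,}\\ \tau_a\omega/L&\text{if $\nxt(a)$ is on the active path,}\\ -2\eta&\text{otherwise.}\end{cases}
\]
The active path always goes left at a cut node, so $\tau_a=\eta$ in the last case. In all cases,
\[
\ip{u_t,v_o}=1,\qquad\ip{u_t,y_a}\ge\beta+\Delta-\zeta\omega,\qquad|\beta-1+\Delta|\le2\omega.
\]
Any other node $b$ of depth $j$ is off the active path, as are its children, so $\ip{u_t,y_b}\ge\zeta-2\kappa$. Also $|\rho_a(x)|+|\rho_b(x)|\le1+\kappa$, because $\|v_a\pm v_b\|_1=D\pm\ip{v_a,v_b}$. Together with \eqref{eq:gram}, this gives
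\[
\sum_{b\ne a}q_b(x)\le(1-s+\kappa)^2\le(1-s)^2+3\kappa.
\]
Put $e_0=\zeta\omega+6\kappa$. Since $|q_a(x)-s^\ell|\le\kappa$, we obtain
\[
\ip{u_t,\phi(x)}\ge1+s^\ell(\beta-1+\Delta)-(1-\zeta)(1-s)^2-e_0.
\]
Moreover, $\ip{u_t,x}=\beta\rho\le\beta s-(s-\rho)$. Subtracting,
\begin{align*}
\gain(\phi,u_t,x)&\ge s(1-s)+\zeta(1-s)^2-(s-s^\ell)(\beta-1+\Delta)+s\Delta+(s-\rho)-e_0\\
&\ge\zeta(1-s)+s\Delta+(s-\rho)-e_0.
\end{align*}
The second line uses $0\le s-s^\ell\le\ell s(1-s)$, $2\omega\ell=1/2$ and $\zeta\le1/2$. Since $s\ge\rho$, it follows that
\begin{equation}\label{eq:key}
\gain(\phi,u_t,x)\ge\zeta+\nu\rho-e_0\qquad\text{for every }\nu\in[-1,\Delta-\zeta].
\end{equation}

\emph{The locks.} For an internal node $b$, let $\Delta_b=\omega/(2L)$ if $b$ is cut, and $\Delta_b=-2\eta$ otherwise. Then $\E\Delta_b\ge4\eta-2\eta\ge\zeta$. Put $\nu_b=\Delta_b-\E\Delta_b$ for internal nodes, and $\nu_b=-\zeta$ for leaves. The lock of node $b$ is
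\[
w_b=\mathbf 1[b\text{ is live}]\,\nu_bv_b/D,
\]
with the time of $b$. The liveness of an internal node is known before its time, and the sign of a leaf is independent of everything else. This gives (i). At most two nodes share a time, which gives (ii).

In round $t$, use the locks of leaf $t$ and of those $b_j$ that have $t$ in their left subtree. On a strategy of level $j$, only the lock of $b_j$ can be nonzero. There are three cases.
\begin{itemize}
\item The node $b_j$ is live and its lock is used. Then $a=b_j$, and \eqref{eq:key} applies with $\nu=\nu_a$.
\item Otherwise, suppose $a$ is internal. Then $\nxt(a)$ is on the active path, so $\Delta\ge\zeta$ and \eqref{eq:key} applies with $\nu=0$.
\item Otherwise, $a$ is a leaf and leaf $t$ is not live. Taking $\nu=-\zeta$ shows that the gain is at least $-e_0$.
\end{itemize}
Thus (iii) holds with coefficients $1/4$ on the locks used, and with $\tilde\gamma_t=(\zeta\,\mathbf 1[t\text{ is live}]-e_0)/4$. A leaf is live with probability at least $1/2$, and $e_0\le\zeta/16+6\zeta/32=\zeta/4$. Hence $\E\tilde\gamma_t\ge\zeta/16$, as required.
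\end{proof}

\begin{theorem}[Precise version of Theorem~\ref{thm:i3}]\label{thm:degree}
The following bounds hold for randomized algorithms with the exact oracle, in multilinear games on the strategy sets above.
\begin{enumerate}
\item[(a)] Let $d$ be sufficiently large and let $8\le\ell\le d^{1/21}$ be even. For some strategy set of dimension at most $d$, with $\Phi$ the set of polynomial maps $\cX\to\cX$ of degree at most $\ell$, achieving $\eps=1/(4\ell^5\log_2^3d)$ requires at least $\frac12d^{\ell/16}$ queries. The number of players is $d^{O(1)}$, with an exponent independent of $\ell$.
\item[(b)] For infinitely many $k$, there is a $k$-dimensional set $\Phi^{\mathsf m}$ that contains the identity and requires $k/\polylog k$ queries, with $n,d,1/\eps\le\polylog k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Combine Proposition~\ref{prop:tree} with Theorem~\ref{thm:lock}, taking $T=2^L-1$, $P=1$ and $\alpha=2^{-13}\ell^{-2}L^{-3}$. Achieving any $\eps\le2^{-14}\ell^{-2}L^{-3}$ then requires at least $2^L$ queries, with $\poly(L,D,\ell)$ players.

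For (a), take $\kappa=d^{-1/4}$, $L=\lfloor(\ell/16)\log_2d\rfloor$ and $D=\lfloor d/(L+1)\rfloor$. The second condition of Proposition~\ref{prop:tree} holds because $\ell/16\le\ell/8-1/2$. The other two hold for large $d$, since $\ell^2L^3\le d^{5/21}\log_2^3d$.

For (b), take $\ell=2L+4$, $\kappa=2^{-13}\ell^{-2}L^{-3}$, $D=\lceil3L/\kappa^2\rceil$ and $\mathsf m(x)=(x,(\rho_a(x)^\ell)_a)$. Then $d=\poly(L)$ and $2^L\le k\le2^L\poly(L)$.
\end{proof}

Part (a) matches the algorithm of~\cite{ZATB25} up to the constant in the exponent. Part (b) is tight up to polylogarithmic factors. Indeed, $\Phi^{\mathsf m}$ has an $\eps$-net of size $(3/\eps)^k$. Running exponential weights on this net within the template of~\cite{GGM08} gives average regret $O(\eps)$ after $O(k\eps^{-2}\log(3/\eps))$ rounds, and Proposition~\ref{prop:upper} applies.

\section{Conclusions and open problems}

For every set of deviations, the query complexity of $\Phi$-equilibria in games with many players is determined by adversarial $\Phi$-regret. Any lower bound on minimax regret is therefore also a lower bound for centralized equilibrium computation. In particular, the polynomial dependence on the dimension of $\Phi$ in~\cite{ZATB25} is necessary.

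Three questions remain. First, for arbitrary $\Phi$ we obtain either exact answers or polylogarithmically many players. We obtain both only when the adversary is locked with a small $J$ and a low-dimensional encoding. Does Corollary~\ref{cor:poly} hold for exact oracles? Second, what replaces $R^*_{T+1}$ when the number of players is fixed? Finally, our reduction counts queries and rounds. It would be interesting to know whether an equilibrium algorithm with polynomial running time can always be turned into a learner with polynomial running time.

\begin{thebibliography}{99}\small
\bibitem{AABR09} J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT 2009.
\bibitem{ADF26} I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. The complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, 2026. See also Fixed sets and the hardness of computing correlated equilibria, arXiv:2610.28141.
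\bibitem{AKSZ24} I. Anagnostides, A. Kalavasis, T. Sandholm, M. Zampetakis. On the complexity of computing sparse equilibria and lower bounds for no-regret learning in games. ITCS 2024.
\bibitem{BB15} Y. Babichenko, S. Barman. Query complexity of correlated equilibrium. ACM Trans. Econ. Comput., 2015.
\bibitem{CHPS26} V. Cheval, F. Horn, S. Paul, M. Shirmohammadi. Computing normal-form correlated equilibria in extensive-form games is in PPAD. arXiv:2611.34897, 2026.
\bibitem{DDFG24} Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. STOC 2024.
\bibitem{DFGSZ24} C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. A lower bound on swap regret in extensive-form games. arXiv:2406.13116, 2024.
\bibitem{DFG21} C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. NeurIPS 2021.
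\bibitem{DR14} C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.
\bibitem{FP26} G. Farina, J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.
\bibitem{FGK23} D. J. Foster, N. Golowich, S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. ICML 2023.
\bibitem{FV97} D. P. Foster, R. Vohra. Calibrated learning and correlated equilibrium. Games Econ. Behav., 1997.
\bibitem{GGM08} G. Gordon, A. Greenwald, C. Marks. No-regret learning in convex games. ICML 2008.
\bibitem{GJ03} A. Greenwald, A. Jafari. A general class of no-regret learning algorithms and game-theoretic equilibria. COLT 2003.
\bibitem{HM00} S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. Econometrica, 2000.
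\bibitem{HN18} S. Hart, N. Nisan. The query complexity of correlated equilibria. Games Econ. Behav., 2018.
\bibitem{HK07} E. Hazan, S. Kale. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. NIPS 2007.
\bibitem{K98} M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
\bibitem{N94} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
\bibitem{PR08} C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. J. ACM, 2008.
\bibitem{PR24a} B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC 2024.
\bibitem{PR24b} B. Peng, A. Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. arXiv:2406.02357, 2024.
\bibitem{ZATB25} B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. Learning and computation of $\Phi$-equilibria at the frontier of tractability. arXiv preprint, February 2025.
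\end{thebibliography}

\end{document}
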